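\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hs}{\widehat s}
\newcommand{\hw}{\widehat w}
\newcommand{\hz}{\widehat\zeta}
\newcommand{\eps}{\varepsilon_T}
\newcommand{\ff}{\mathsf f}

\title{ESG-Constrained Large Portfolios: Minimax-Rate Sharpe Ratio Estimation for Linear Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Lu and Yang (2026) gave a consistent estimator of the out-of-sample (OOS) Sharpe ratio (SR) of a regularized mean-variance portfolio with an environmental, social and governance (ESG) constraint. They assume Gaussian returns that are independent over time and independent of the ESG scores. We show that their estimator is inconsistent already for a moving average of order one, and we propose a closed-form replacement based on Fourier coefficients. In our model, returns and scores form a joint linear process with unknown matrix coefficients and independent innovation coordinates having six moments. The dimensions are at most proportional to the sample size $T$. We assume a bounded population SR, a trace condition on the regularization matrix, and a non-vanishing portfolio variance. If the normalized coefficient norms are summable with weight $(1+|j|)^\alpha$ at lag $j$, the error is of order $T^{-\min(\alpha,1/2)}$, uniformly over a compact range of positive regularization levels. This rate is minimax optimal for every $\alpha>0$ when the number of assets is proportional to $T$. The estimator needs neither a bandwidth nor knowledge of $\alpha$.
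\end{abstract}

\section{Introduction}

In the mean-variance theory of Markowitz \cite{Mar}, an investor facing $p$ assets with mean excess return $\mu$ and covariance matrix $\Sigma$ solves
\begin{equation}
\max_w\; w^\top\mu-\frac\gamma2\,w^\top\Sigma w .
\end{equation}
A sustainable investor also fixes the average ESG score of the holdings \cite{PFP}. All inputs have to be estimated from $T$ observations. When $p$ is comparable to $T$, the sample covariance matrix needs regularization, and the in-sample SR overstates what the portfolio will earn.

Wu, Lu and Yang \cite{WLY} add a matrix $\eta Q$ to the sample covariance matrix and correct the in-sample SR by a degrees-of-freedom term. Their main result, Theorem~1 of \cite{WLY}, is that the corrected SR is consistent for the OOS SR at a given $\eta$. It assumes i.i.d.\ Gaussian returns and ESG scores independent of returns, and it gives no rate.

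Returns, however, show autocorrelation and lead-lag effects \cite{LM}, and the same news can move a firm's price and its rating. In large dimensions such dependence changes the first-order bias. The optimism of the in-sample mean is governed by long-run covariances, which the degrees-of-freedom term does not measure.

In this paper we replace that single term by one leverage for each Fourier frequency. The lowest nonzero frequency corrects the portfolio mean, and all frequencies together correct the portfolio variance. We work with linear processes whose dimensions are $O(T)$ and whose innovation coordinates are independent with six moments, under the scaling and non-degeneracy conditions of Section~\ref{sec:asym}. Our contributions are as follows.
\begin{itemize}
\item[(1)] We show that the estimator of \cite{WLY} has error $O_P(T^{-1/2})$ without Gaussianity if returns are independent over time and of the scores. Under a first-order moving average, it can report an SR above $1/2$ when the true value is zero (Proposition~\ref{prop}).
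\item[(2)] We prove a finite-sample error bound for the new estimator under unknown serial dependence and unknown dependence between scores and returns (Theorem~\ref{main}). The coefficient matrices need not commute, and the covariance need not factor into an asset part and a time part. The bound is uniform over $\eta$ in a compact subinterval of $(0,\infty)$. It therefore justifies tuning $\eta$ by the estimated SR, a step that \cite{WLY} examine numerically.
\item[(3)] For $p$ proportional to $T$ and coefficients summable with weight $(1+|j|)^\alpha$, we show that the minimax rate is $T^{-\min(\alpha,1/2)}$ (Theorem~\ref{lower}). The same estimator attains it for all $\alpha>0$.
\end{itemize}

This paper is related to work on estimating the performance of large portfolios. Meng, Cao and Wang \cite{MCW} estimate the OOS SR of the unconstrained regularized portfolio from independent observations, and \cite{WLY} build on their approach. Rubio, Mestre and Palomar \cite{RMP} derive deterministic equivalents and bias corrections in Gaussian models, and their analysis covers dynamics with separable covariance. Hong, Li and Pan \cite{HLP} estimate the population optimal SR. Barendse and Cheng \cite{BC} allow temporal dependence, but their target is the SR of a rule evaluated at the true signals. We know of no earlier consistent estimator, or minimax rate, for the OOS SR of the fitted portfolio in the model considered here.

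The paper also connects to cross-validation and random matrix theory. For ridge regression, generalized cross-validation has been corrected for separable Gaussian dependence \cite{AZP} and for rotationally invariant designs \cite{LLS}, and Stark and D\"ornemann \cite{SD} obtain a uniform root-$T$ bound for independent observations. Several of our ingredients are borrowed. Leaving out one frequency at a time appears in Hurvich and Zeger \cite{HZ}, and estimating a long-run variance from a fixed number of low frequencies appears in M\"uller \cite{Mul}. Circulant approximation of large linear processes is used by Liu, Aue and Paul \cite{LAP}. Our reduction to Gaussian innovations is a variant of the Lindeberg method for random matrices \cite{Cha}; see \cite{BvH} for general universality bounds.

Section~\ref{sec:prob} defines the portfolio and the estimators. Section~\ref{sec:asym} states the results, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

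Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $A^*$ is the conjugate transpose, and $\preceq$ is the positive semidefinite order. For a random scalar or vector $U$, we write $\|U\|_{L^m}=(\E\|U\|^m)^{1/m}$.

\section{The Regularized ESG-Constrained Problem}\label{sec:prob}

We observe excess returns $r_t\in\mathbb R^p$ and ESG scores $a_t\in\mathbb R^p$ for $t=1,\dots,T$, with $T\ge3$. For a target score $\bar s$, put
\[
\hmu=\frac1T\sum_t r_t,\qquad \hS=\frac1T\sum_t(r_t-\hmu)(r_t-\hmu)^\top,\qquad \hs=\frac1T\sum_t a_t-\bar s\mathbf 1 .
\]
The SR does not depend on $\gamma$, so we take $\gamma=1$. The portfolio of \cite{WLY} maximizes $w^\top\hmu-\frac12w^\top(\hS+\eta Q)w$ subject to $w^\top\hs=0$. It equals
\begin{equation}
\hw=M(\hmu+\hz\hs)=P\hmu,
\end{equation}
where
\[
M=(\hS+\eta Q)^{-1},\qquad \hz=-\frac{\hs^\top M\hmu}{\hs^\top M\hs},\qquad P=M-\frac{M\hs\hs^\top M}{\hs^\top M\hs}.
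\]
Its OOS mean, variance and SR are
\begin{equation}
D_1=\mu^\top\hw,\qquad D_2=\hw^\top\Sigma\hw,\qquad \theta=D_1/\sqrt{D_2}.
\end{equation}
Here $\mu$ and $\Sigma$ are the unconditional moments of $r_t$. We show the dependence on $\eta$ only when needed.

With $\bar h=\tr(\hS M)/T$, the estimator of \cite{WLY} is $\widetilde\theta=\widetilde D_1/\widetilde D_2^{1/2}$, where\footnote{We use the feasible version, with $\hS$ centered at $\hmu$ rather than $\mu$. In the denominator of their variance estimator we read $Q$ as $\eta Q$ and $c/p$ as $1/T$.}
\begin{equation}\label{old}
\widetilde D_1=\hmu^\top\hw-\frac{\bar h}{1-\bar h},\qquad \widetilde D_2=\frac{\hw^\top\hS\hw}{(1-\bar h)^2}.
\end{equation}
To define the new estimator, let $\omega_k=2\pi k/T$, and for $1\le k\le T-1$ set
\[
d_k=\frac1T\sum_t r_te^{-\mathrm i\omega_kt},\qquad e_k=\frac1T\sum_t a_te^{-\mathrm i\omega_kt},\qquad h_k=d_k^*Pd_k .
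\]
Parseval's identity gives $\hS=\sum_{k=1}^{T-1}d_kd_k^*$, so $h_k\in[0,1)$ is the leverage of frequency $k$. We propose $\widehat\theta=\widehat D_1/\widehat D_2^{1/2}$, where
\begin{equation}\label{new}
\widehat D_1=\hmu^\top\hw-\frac{h_1+\hz\operatorname{Re}(d_1^*Pe_1)}{1-h_1},\qquad
\widehat D_2=\sum_{k=1}^{T-1}\frac{|d_k^*\hw|^2}{(1-h_k)^2}.
\end{equation}
This uses the same single matrix inverse as the portfolio itself.

\begin{remark}
The pair $(d_1,e_1)$ has nearly the same covariance as the sampling error of $(\hmu,\hs)$, so it can stand in for that error. One frequency is enough because its quadratic forms average over the assets and fluctuate only at order $T^{-1/2}$. This is why no bandwidth appears. The term containing $\hz$ accounts for dependence between scores and returns.
\end{remark}

\section{Asymptotic Analysis}\label{sec:asym}

Fix $L\ge1$, $q\ge2$ and a compact interval $\cG\subset(0,\infty)$ of values of $\eta$. All other parameters may change with $T$. The letter $C$ denotes positive constants that depend only on $(L,q,\cG)$.

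\begin{assumption}\label{A1}
For deterministic $p\times N$ matrices $A_j,B_j$,
\[
r_t=\mu+\sum_{j\in\mathbb Z}A_jz_{t-j},\qquad a_t=s+\sum_{j\in\mathbb Z}B_jz_{t-j}.
\]
The coordinates $z_{it}$, $1\le i\le N$, $t\in\mathbb Z$, are independent, with mean $0$, variance $1$ and $\E|z_{it}|^{3q}\le L$. Also $\tilde s:=s-\bar s\mathbf1\ne0$.
\end{assumption}

Thus $\Sigma=\sum_jA_jA_j^\top$. The choice $q=2$ requires six moments.

\begin{assumption}\label{A2}
$p\le LT$ and $N\le LT$.
\end{assumption}

The ratio $p/T$ need not converge, and it may equal one.

\begin{assumption}\label{A3}
$Q$ is deterministic and positive definite, and $\tr(\Sigma Q^{-1})\le LT$. With $W=\Sigma+Q$, we have $\mu^\top W^{-1}\mu\le L$.
\end{assumption}

The trace condition follows from Assumptions~1, 3 and 4 of \cite{WLY}, under which $\tr\Sigma=O(T)$ and $Q$ dominates a multiple of $I$ or of $\Sigma$. It allows a growing number of diverging eigenvalues, also when $p>T$. The condition on $\mu$ holds if the maximal population SR is bounded.

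\begin{assumption}\label{A4}
$\sum_j\rho_j\le L$, where $\rho_j=\|W^{-1/2}A_j\|+\|W^{-1/2}B_j\|/\|W^{-1/2}\tilde s\|$.
\end{assumption}

This is a short-memory condition. For example, $\|W^{-1/2}A_j\|$ decays geometrically if $\Sigma^{-1/2}(r_t-\mu)$ is a first-order vector autoregression whose coefficient matrix has norm at most $1-1/L$. The error rate will be
\begin{equation}\label{eps}
\eps=T^{-1/2}+\sum_j\rho_j\min(|j|/T,1)^{1/2}.
\end{equation}
It tends to zero whenever $(\rho_j)$ is dominated by a fixed summable sequence.

\begin{assumption}\label{A5}
$\Prob(D_2(\eta)\ge1/L)\ge1/2$ for each $\eta\in\cG$.
\end{assumption}

Assumption~\ref{A5} is used only to pass from $(D_1,D_2)$ to $\theta$. Neither it nor a bound on $\mu$ is listed in \cite{WLY}. We state both because the error in $\widehat D_2$ grows with $\mu$, and because $\theta$ involves division by $\sqrt{D_2}$.

\begin{remark}\label{indep}
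Suppose the scores are independent of the returns, as in \cite{WLY}. Then we may condition on the scores and replace each $a_t$ by their sample mean. This leaves the portfolio unchanged and makes $B_j=0$ and $e_1=0$. Hence, with $e_1$ set to zero in \eqref{new}, the upper bounds below hold for any such score process with $\hs\neq0$, stationary or not. Assumption~\ref{A5} is then read conditionally on the scores.
\end{remark}

We first examine the estimator \eqref{old}.

\begin{proposition}\label{prop}
(i) Suppose Assumptions~\ref{A1}--\ref{A4} hold, with $A_j=0$ for $j\ne0$ and $B_j=0$ for all $j$. Then for $i=1,2$, $\sup_{\cG}|\widetilde D_i-D_i|$ is $O_P(T^{-1/2})$, and it tends to zero almost surely if $q>2$. Under Assumption~\ref{A5}, the same holds for $\sup_\cG|\widetilde\theta-\theta|$.

(ii) Let $p=N=T$, $Q=I$ and $\eta=1$. Let $a_t=s\neq\bar s\mathbf 1$ and $r_t=(z_t+z_{t-1})/\sqrt2$, with independent standard Gaussian vectors $z_t$. Then $\theta=0$, but $\Prob(\widetilde\theta>1/2)\to1$.
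\end{proposition}

By Remark~\ref{indep}, part (i) covers the model of \cite{WLY} under our two normalizations. Part (ii) shows that serial independence cannot be dropped for their estimator. Our main theorem shows that it can be dropped for \eqref{new}.

\begin{theorem}\label{main}
Suppose Assumptions~\ref{A1}--\ref{A4} hold. For $i=1,2$ and every $x>0$,
\begin{equation}\label{bound}
\Prob\Big(\sup_{\eta\in\cG}|\widehat D_i-D_i|>C\big(\eps+xT^{-1/2}\big)\Big)\le \frac{C}{x^{q}}+\frac{C(\log T)^{4q}}{T^{q/2}}.
\end{equation}
If also Assumption~\ref{A5} holds and $\eps\le1/C$, then \eqref{bound} holds with $|\widehat\theta-\theta|$ in place of $|\widehat D_i-D_i|$. Samples on which a quantity is undefined are counted in the exceptional event.
\end{theorem}

\begin{corollary}\label{cor}
Suppose Assumptions~\ref{A1}--\ref{A5} hold and $\eps\to0$. Let $\widehat\eta$ maximize $\widehat\theta$ over $\cG$. Then
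\[
\sup_{\cG}|\widehat\theta-\theta|=O_P(\eps),\qquad \sup_{\eta\in\cG}\theta(\eta)-\theta(\widehat\eta)=O_P(\eps).
\]
If $q>2$, both quantities tend to zero almost surely. In that case $\widehat\theta/\theta\to1$ almost surely on the event that $\theta$ stays away from zero.
\end{corollary}

\begin{remark}\label{dataQ}
Let $\widehat Q$ be any data-dependent matrix with $(1-\delta)Q\preceq\widehat Q\preceq(1+\delta)Q$, where $\delta\le1/2$ may be random. If $\widehat Q$ is used in both the portfolio and the estimator, the bound \eqref{bound} for $\widehat D_i-D_i$ holds with $C\delta$ added to the threshold. For $\widehat Q=\operatorname{diag}\hS$, one of the choices recommended in \cite{WLY}, take $Q=\operatorname{diag}\Sigma$ and $\delta=\max_i|\hS_{ii}/\Sigma_{ii}-1|$.
\end{remark}

We now turn to optimality. Let $p/T\to c\in(0,\infty)$ and $Q=I$. For $\alpha>0$, let $\mathcal P_\alpha$ be the set of models that satisfy Assumptions~\ref{A1}--\ref{A5} and $\sum_j(1+|j|)^\alpha\rho_j\le L$.

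\begin{theorem}\label{lower}
Fix $\alpha>0$ and $\eta\in\cG$, put $\beta=\min(\alpha,1/2)$, and let $L$ be large enough in terms of $(c,q,\cG)$. Then
\[
\lim_{x\to\infty}\limsup_{T\to\infty}\sup_{\mathcal P_\alpha}\Prob\big(|\widehat\theta-\theta|>xT^{-\beta}\big)=0 .
\]
Conversely, there is $c_0>0$ such that
\[
\liminf_{T\to\infty}\inf_{\check\theta}\sup_{\mathcal P_\alpha}\Prob\big(|\check\theta-\theta|\ge c_0T^{-\beta}\big)\ge\frac13,
\]
where the infimum is over all measurable functions of the observed returns and scores.
\end{theorem}

For $\alpha\ge1/2$, unknown dependence therefore costs nothing in the rate. For $\alpha<1/2$ it has a cost, because small expected returns spread over many assets cannot be distinguished from weak, persistent autocorrelation.

\section{Conclusion}\label{sec:con}

Frequency-specific leverages give a closed-form estimator of the OOS SR of the regularized ESG-constrained portfolio. Under Assumptions~\ref{A1}--\ref{A5}, it tolerates serial dependence, dependence between scores and returns, and non-Gaussian innovations. It attains the minimax rate on each class $\mathcal P_\alpha$. Our model does not cover common stochastic volatility or long memory, and our results do not cover nonlinear shrinkage estimators as choices of $Q$. We have not studied the estimator numerically.

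\appendix
\section{Proofs}

We may assume that $T\ge C$, since \eqref{bound} is trivial for bounded $T$. All estimates are uniform in $\eta\in\cG$ and in the frequency $k$.

The error will be written as a smooth function of the data matrix. Lemma~\ref{univ} shows that it concentrates and that its mean is close to its mean under Gaussian innovations. Lemmas~\ref{circ} and~\ref{couple} bound the Gaussian mean.

\subsection{Normalization and smooth extensions}

Replace $r_t$ by $W^{-1/2}r_t$, $Q$ by $W^{-1/2}QW^{-1/2}$, and $a_t-\bar s\mathbf1$ by $W^{-1/2}(a_t-\bar s\mathbf 1)/\|W^{-1/2}\tilde s\|$. This changes none of $D_i,\widehat D_i,\widetilde D_i$. We may thus assume
\[
\Sigma+Q=I,\qquad\|\tilde s\|=1,\qquad\|\mu\|^2\le L,\qquad\|A_j\|+\|B_j\|=\rho_j .
\]
Let $X$ and $X'$ have columns $(r_t-\mu)/\sqrt T$ and $(a_t-s)/\sqrt T$. With $Z_j=(z_{1-j},\dots,z_{T-j})$,
\begin{equation}\label{Y}
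Y:=\begin{pmatrix}X\\X'\end{pmatrix}=\frac1{\sqrt T}\sum_j\Gamma_jZ_j,\qquad \Gamma_j=\begin{pmatrix}A_j\\B_j\end{pmatrix},\qquad\|\Gamma_j\|\le\rho_j .
\end{equation}
The vectors $\ff_k=T^{-1/2}(e^{-\mathrm i\omega_kt})_{t=1}^T$, $0\le k<T$, are orthonormal, and
\[
\hmu=\mu+X\ff_0,\qquad \hs=\tilde s+X'\ff_0,\qquad d_k=X\ff_k,\qquad e_k=X'\ff_k .
\]
So all our statistics are functions of $Y$.

Let $\hS_{(k)}$ be the sum of $d_ld_l^*$ over $1\le l<T$ with $l\notin\{k,T-k\}$. For a constant $K\ge1$ define
\[
\cE_K=\big\{Y:\ \|Y\|\le K,\ \ \|\hs\|\ge1/K,\ \ \hS_{(k)}+Q\succeq I/K\text{ for }1\le k<T\big\}.
\]
Lemma~\ref{good} will fix $K$ in terms of $(L,q,\cG)$. On $\cE_K$, the spectrum of $\hS+\eta Q$ and the number $\hs^\top M\hs$ lie in $[1/C,C]$. By the Sherman--Morrison formula,
\[
h_k\le d_k^*Md_k=\frac{y}{1+y},\qquad y=d_k^*(\hS-d_kd_k^*+\eta Q)^{-1}d_k\le C .
\]
Since $\bar h=T^{-1}\sum_kd_k^*Md_k$, both $1-h_k$ and $1-\bar h$ are at least $1/C$ on $\cE_K$.

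Call a smooth matrix-, vector- or scalar-valued map $F$ on $\mathbb R^{2p\times T}$ \emph{tame} if, for every $m\ge0$ and all $Y,E_1,\dots,E_m$,
\[
\|\nabla^mF(Y)[E_1,\dots,E_m]\|\le C_m\|E_1\|\cdots\|E_m\|,
\]
with $C_m$ depending only on $(m,L,q,\cG)$. All norms here are spectral norms.

\begin{lemma}\label{ext}
Each of $D_i,\widehat D_i,\widetilde D_i$ agrees on $\cE_K$ with a real function $f_\eta$ such that $f_\eta$ and $\partial_\eta f_\eta$ are tame.
\end{lemma}

\begin{proof}
Tameness is preserved by adjoints, by submatrices, and by sums and products of boundedly many terms. It is also preserved by averages and block-diagonal arrangements of any number of uniformly tame maps.

For Hermitian $H,E_1,\dots,E_m$, Duhamel's formula gives $\|\nabla^me^{\mathrm itH}[E_1,\dots,E_m]\|\le|t|^m\prod_l\|E_l\|$. For $\varphi\in C_c^\infty(\mathbb R)$, write $\varphi(H)=\int\widehat\varphi(t)e^{\mathrm itH}dt$. It follows that every derivative of $H\mapsto\varphi(H)$ is bounded independently of the dimension. Hence a fixed smooth function of a tame Hermitian map is tame.

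Let $\mathcal H(Y)=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$, and let $\psi\in C_c^\infty$ be real and equal to the identity on $[-K,K]$. The upper right block $Y_\psi$ of $\psi(\mathcal H(Y))$ is tame, and it equals $Y$ when $\|Y\|\le K$.

In the formulas of Section~\ref{sec:prob}, replace $Y$ by $Y_\psi$. Replace every matrix or scalar inverse by a real $\varphi\in C_c^\infty$ with $\varphi(x)=1/x$ on $[1/C,C]$. Nothing changes on $\cE_K$, and the results are tame. For the sum $\widehat D_2$, this follows from the representation
\[
\widehat D_2=\big\|\operatorname{diag}_k\big((1-h_k)^{-1}\big)\,(\ff_1,\dots,\ff_{T-1})^*X^\top\hw\big\|^2 .
\]
Finally, $\eta$ enters only through $\varphi(\hS+\eta Q)$, and $\|Q\|\le1$. So the $\eta$-derivatives are tame too.
\end{proof}

\subsection{Reduction to Gaussian innovations}

Let $Y^G$ be the matrix \eqref{Y} built from standard Gaussian innovations.

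\begin{lemma}\label{univ}
Let $f:\mathbb R^{2p\times T}\to\mathbb R$ be smooth, with $|\nabla^mf(Y)[E_1,\dots,E_m]|\le\prod_l\|E_l\|$ for $1\le m\le5$. Then
\[
|\E f(Y)-\E f(Y^G)|\le CT^{-1/2},\qquad\|f(Y)-\E f(Y)\|_{L^q}\le CT^{-1/2}.
\]
\end{lemma}

\begin{proof}
The series \eqref{Y} converges in $L^q$ and $f$ is Lipschitz, so we may assume that finitely many $\Gamma_j$ are nonzero. Write $Y=\sum_\iota z_\iota E_\iota$, with $\iota=(i,t)$ and deterministic $E_\iota$.

\emph{Step 1: diagonals.} Let $n=\max(N,T)$. For $b\in\mathbb Z$, split the indices with $bT<t\le(b+1)T$ into $n$ \emph{diagonals} according to the value of $i-t$ modulo $n$. A diagonal $\mathcal D$ has at most $T$ elements, no two of which share a row or a column. It enters $Z_j$ only if $|j+bT|<T$. Therefore, for real $c_\iota$,
\begin{equation}\label{diag1}
\Big\|\sum_{\iota\in\mathcal D}c_\iota E_\iota\Big\|\le\tau_{\mathcal D}\max_\iota|c_\iota|,\qquad \tau_{\mathcal D}=T^{-1/2}\sum_{j:|j+bT|<T}\rho_j .
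\end{equation}
Each $j$ occurs for at most two values of $b$, so $\sum_{\mathcal D}\tau_{\mathcal D}^m\le CT^{1-m/2}$ for $1\le m\le6$.

We claim that, at every point and for $2\le m\le4$,
\begin{equation}\label{diag2}
\sum_{\iota\in\mathcal D}|\nabla^mf[E_\iota,\dots,E_\iota]|\le\tau_{\mathcal D}^m .
\end{equation}
Take independent random signs $\sigma^{(l)}_\iota$ for $l<m$. Let $\sigma_\iota^{(m)}$ be $\prod_{l<m}\sigma^{(l)}_\iota$ times the sign of $\nabla^mf[E_\iota,\dots,E_\iota]$. The left side of \eqref{diag2} is the expectation of $\nabla^mf[\sum_\iota\sigma_\iota^{(1)}E_\iota,\dots,\sum_\iota\sigma_\iota^{(m)}E_\iota]$. So \eqref{diag1} proves the claim.

\emph{Step 2: the mean.} Replace the innovations by Gaussian ones, one diagonal at a time. Expand $f$ to fourth order around the matrix in which the current diagonal $\mathcal D$ is set to zero. The terms of order at most two have equal expectations. By independence, the expectations of the third and fourth order terms differ by
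\[
\frac16\sum_{\iota\in\mathcal D}\E z_\iota^3\;\E\nabla^3f[E_\iota,E_\iota,E_\iota]+\frac1{24}\sum_{\iota\in\mathcal D}(\E z_\iota^4-3)\,\E\nabla^4f[E_\iota,E_\iota,E_\iota,E_\iota].
\]
By \eqref{diag2}, this is at most $C(\tau_{\mathcal D}^3+\tau_{\mathcal D}^4)$ in absolute value. By \eqref{diag1}, each remainder is at most $\tau_{\mathcal D}^5\E\max_{\mathcal D}|z_\iota|^5\le CT\tau_{\mathcal D}^5$. Summing over $\mathcal D$ gives $CT^{-1/2}$.

\emph{Step 3: the fluctuation.} Let $f_\iota'$ be the value of $f$ after $z_\iota$ is replaced by an independent copy $z_\iota'$, and put $V=\sum_\iota(f-f'_\iota)^2$. The moment form of the Efron--Stein inequality \cite[Theorem~2]{BBLM} gives $\|f-\E f\|_{L^q}\le C\sqrt q\,\|V^{1/2}\|_{L^q}$ for any function of independent variables and any $q\ge2$.

Put $u_\iota=\nabla f(Y)[E_\iota]$, $v_\iota=\nabla^2f(Y)[E_\iota,E_\iota]$, and $\tau_\iota=\tau_{\mathcal D}$ for $\iota\in\mathcal D$. By \eqref{Y}, $\|\sum_\iota c_\iota E_\iota\|\le LT^{-1/2}(\sum c_\iota^2)^{1/2}$, so $\sum u_\iota^2\le L^2/T$. By \eqref{diag2}, $\sum v_\iota^2\le\sum_{\mathcal D}\tau_{\mathcal D}^4$. Also $\sum\tau_\iota^6\le T\sum_{\mathcal D}\tau_{\mathcal D}^6$. Thus, surely,
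\begin{equation}\label{sumsq}
\sum_\iota(u_\iota^2+v_\iota^2+\tau_\iota^6)\le C/T .
\end{equation}
With $\delta_\iota=|z_\iota-z_\iota'|$, Taylor's formula gives $|f-f_\iota'|\le|u_\iota|\delta_\iota+|v_\iota|\delta_\iota^2+\tau_\iota^3\delta_\iota^3$. Jensen's inequality and \eqref{sumsq} yield
\[
\E V^{q/2}\le CT^{1-q/2}\sum_\iota\E\big[u_\iota^2\delta_\iota^q+v_\iota^2\delta_\iota^{2q}+\tau_\iota^6\delta_\iota^{3q}\big].
\]
Let $u^0_\iota,v^0_\iota$ be the values of $u_\iota,v_\iota$ at $z_\iota=0$. They are independent of $(z_\iota,z_\iota')$, and
\[
|v_\iota-v_\iota^0|\le\tau_\iota^3|z_\iota|,\qquad|u_\iota-u_\iota^0|\le|v_\iota^0||z_\iota|+\tau_\iota^3z_\iota^2 .
\]
Since $\max(q+4,2q+2)\le3q$, the $\iota$th expectation above is at most $C\E[(u_\iota^0)^2+(v_\iota^0)^2+\tau_\iota^6]$. The same two inequalities bound this in turn by $C\E[u_\iota^2+v_\iota^2+\tau_\iota^6]$. Now \eqref{sumsq} gives $\E V^{q/2}\le CT^{-q/2}$.
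\end{proof}

\subsection{The circular model and the regularity event}

Let $Z=(z_1,\dots,z_T)$ consist of the Gaussian innovations used in $Y^G$. Let $Z_j^\circ$ have $t$th column $z_{t-j}$, with the index reduced modulo $T$ to $\{1,\dots,T\}$. The \emph{circular model} is $Y^\circ=T^{-1/2}\sum_j\Gamma_jZ_j^\circ$.

Write $\Gamma(\omega)=\sum_j\Gamma_je^{-\mathrm ij\omega}$, and define $A(\omega)$ and $B(\omega)$ likewise. Then
\begin{equation}\label{DFT}
Y^\circ\ff_k=T^{-1/2}\Gamma(\omega_k)\xi_k,\qquad\xi_k=Z\ff_k .
\end{equation}
The vectors $\xi_k$, $0\le k\le T/2$, are independent, and $\xi_{T-k}=\bar\xi_k$. They are standard real Gaussian for $k\in\{0,T/2\}$ and standard circular complex Gaussian otherwise.

With $F_k=A(\omega_k)A(\omega_k)^*$, the covariance of returns in this model is
\begin{equation}\label{Sig}
\Sigma^\circ=\frac1T\sum_{k=0}^{T-1}F_k=\sum_{j\equiv l\ (\mathrm{mod}\ T)}A_jA_l^\top,\qquad\|\Sigma^\circ-\Sigma\|\le2L\sum_{|j|\ge T/2}\rho_j\le3L\eps .
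\end{equation}
Whenever we use $Y^\circ$, we assume $\eps\le1/(24L)$, so that $\|\Sigma^\circ-\Sigma\|\le1/8$.

\begin{lemma}\label{good}
There is a constant $K$ such that $Y^G$ and $Y^\circ$ belong to $\cE_K$ with probability at least $1-Ce^{-T/C}$, and $\Prob(Y\notin\cE_{2K})\le C(\log T)^{4q}T^{-q/2}$.
\end{lemma}

\begin{proof}
\emph{The two Gaussian models.} For unit vectors $u,v$, the variance of $u^\top Yv$ is at most $L^2/T$. Also $\E\|Y\|\le L(\sqrt N+\sqrt T)/\sqrt T$. Gaussian concentration gives a constant $K_0\ge1$ such that $\|Y\|\le K_0$ and $\|\hs\|\ge\tilde s^\top\hs\ge1/2$, except with probability $Ce^{-T/C}$.

Write $\hS_{(k)}=X\Pi_kX^\top$, where $\Pi_k$ is a real orthogonal projection of corank at most three. For $0<\nu\le1/4$, let $U$ be the span of the eigenvectors of $Q$ with eigenvalue at most $\nu$. Since $\Sigma=I-Q$, Assumption~\ref{A3} gives $\dim U\le2\nu LT$.

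For a unit vector $u\in U$, we have $\E\|\Pi_kX^\top u\|^2\ge\frac34-\frac18-3L^2/T\ge\frac12$. By Gaussian concentration, $\Prob(\|\Pi_kX^\top u\|\le1/2)\le e^{-T/C}$, where $C$ does not depend on $\nu$. The unit sphere of $U$ has a $1/(4K_0)$-net of size at most $(9K_0)^{2\nu LT}$. Fix $\nu$ small, and take a union bound over this net and over $k$. With probability at least $1-Ce^{-T/C}$,
\[
\|\Pi_kX^\top u\|\ge\|u\|/4\qquad\text{for all }u\in U\text{ and all }k.
\]
Now decompose a unit vector as $x=u+v$, with $u\in U$ and $v\perp U$. If $\|v\|\le1/(16K_0)$, then $\|\Pi_kX^\top x\|\ge\frac3{16}-\frac1{16}=\frac18$. Otherwise $x^\top Qx\ge\nu/(16K_0)^2$. This proves the first claim.

\emph{General innovations.} Form the block-diagonal matrix $\Psi(Y)$ with blocks
\[
\chi_1(\mathcal H(Y)),\qquad\chi_2(\|\hs\|^2),\qquad\chi_3(\hS_{(k)}+Q)\quad(1\le k<T).
\]
Each $\chi_l:\mathbb R\to[0,1]$ is smooth. It vanishes on the range that $\cE_K$ allows for the spectrum of its argument, and it equals one outside the range that $\cE_{2K}$ allows. All blocks but the first are evaluated at the truncation $Y_\psi$ at level $2K$. Then $\Psi$ is tame, $\Psi=0$ on $\cE_K$, and $\|\Psi\|=1$ outside $\cE_{2K}$.

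Let $n_0\le CT^2$ be the order of $\Psi$. Put $\lambda=4\log n_0$ and $f=\lambda^{-1}\log\tr e^{\lambda\Psi}$, so that $\|\Psi\|\le f\le\|\Psi\|+1/4$. Duhamel's formula and H\"older's inequality for Schatten norms give
\[
|\nabla^m\tr e^H[E_1,\dots,E_m]|\le\tr e^H\prod_l\|E_l\|.
\]
So the derivatives of $f$ of orders one to five are bounded by $C\lambda^4$. By the first claim, $\E f(Y^G)\le1/4+Ce^{-T/C}$. Lemma~\ref{univ} then gives $\E f(Y)\le1/2$, and
\[
\Prob(Y\notin\cE_{2K})\le\Prob(f(Y)\ge1)\le C(\lambda^4T^{-1/2})^q.\qedhere
\]
\end{proof}

From now on $\cE=\cE_{2K}$, and Lemma~\ref{ext} is applied to this set.

\subsection{The bias in the circular model}

\begin{lemma}\label{circ}
In the circular model, $|\E[(\widehat D_i-D_i)1_\cE]|\le C\eps$ for $i=1,2$.
\end{lemma}

\begin{proof}
Write $U=O_*(a)$ if $\|U1_\cE\|_{L^m}\le C_ma$ for every $m$. We use the following standard facts. Let $\xi$ be a standard real or circular complex Gaussian vector of dimension $N\le LT$, and let $\Lambda$ and $y$ be deterministic with bounded norms. Then $\xi^*y$ has bounded $L^m$ norms, and $\xi^*\Lambda\xi-\tr\Lambda$ has $L^m$ norms $O(\sqrt T)$. In the complex case, $\xi^\top\Lambda\xi$ also has $L^m$ norms $O(\sqrt T)$.

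\emph{Step 1: leaving out a frequency.} Define $P_k$ as $P$ with $\hS_{(k)}$ in place of $\hS$, and put $w_k=P_k\hmu$. The event $\cE^{(k)}=\{\|P_k\|\le C,\ \|\hmu\|\le C\}$ contains $\cE$. This event, $P_k$ and $w_k$ are jointly independent of $\xi_k$. Write $d=d_k$ and $\kappa_k=\tr(F_kP_k)/T$. Conditioning on the other frequencies in \eqref{DFT} gives
\begin{equation}\label{forms}
\begin{gathered}
d^*P_kd=\kappa_k+O_*(T^{-1/2}),\qquad d^*w_k=O_*(T^{-1/2}),\\
d^*P_ke_k=T^{-1}\tr\big(A(\omega_k)^*P_kB(\omega_k)\big)+O_*(T^{-1/2}).
\end{gathered}
\end{equation}
For $k\ne T/2$ it also gives $d^*P_k\bar d=O_*(T^{-1/2})$.

If the columns of $R$ form a basis of $\hs^\perp$, then $P=R\{R^\top(\hS+\eta Q)R\}^{-1}R^\top$, and likewise for $P_k$. Hence
\begin{equation}\label{res}
P_k-P=P(\hS-\hS_{(k)})P_k .
\end{equation}
For $k\ne T/2$ the middle factor is $dd^*+\bar dd^\top$. So for every vector $y$,
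\begin{equation}\label{SM}
d^*Py=(1-h_k)\,d^*P_ky-b\,d^\top P_ky,\qquad b=d^*P\bar d .
\end{equation}
Taking $y=\bar d$ and using $d^\top P_k\bar d\ge0$ gives $|b|\le|d^*P_k\bar d|=O_*(T^{-1/2})$. For $k=T/2$, the identity in \eqref{SM} holds with $b=0$. Now take $y=d$ and $y=\hmu$ in \eqref{SM}, and apply \eqref{res} to $\hmu$. This gives
\begin{equation}\label{loo}
\begin{gathered}
\frac{h_k}{1-h_k}=\kappa_k+O_*(T^{-1/2}),\qquad\frac{d^*\hw}{1-h_k}=d^*w_k+O_*(T^{-1}),\\
\|\hw-w_k\|=O_*(T^{-1/2}).
\end{gathered}
\end{equation}

\emph{Step 2: the portfolio variance.} By \eqref{forms} and \eqref{loo}, the $k$th term of $\widehat D_2$ is $|d^*w_k|^2+O_*(T^{-3/2})$. By independence,
\[
\E\big[|d^*w_k|^21_{\cE^{(k)}}\big]=T^{-1}\E\big[w_k^\top F_kw_k1_{\cE^{(k)}}\big].
\]
By Lemma~\ref{good} and the Cauchy--Schwarz inequality, replacing $\cE^{(k)}$ by $\cE$ changes each side by at most $Ce^{-T/C}$. Replacing $w_k$ by $\hw$ on the right then costs $O(T^{-3/2})$. Sum over $k$ and add the missing term $k=0$, which is $O(1/T)$. We obtain
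\[
\E[\widehat D_21_\cE]=\E[\hw^\top\Sigma^\circ\hw\,1_\cE]+O(T^{-1/2}).
\]
The case $i=2$ follows from \eqref{Sig}.

\emph{Step 3: the portfolio mean.} The matrix $M$ is independent of $\xi_0$, and $\hz$ is bounded on $\cE$. Substitute $\hmu=\mu+T^{-1/2}A(0)\xi_0$ and $\hs=\tilde s+T^{-1/2}B(0)\xi_0$ into $(\hmu-\mu)^\top M\hmu$ and $(\hmu-\mu)^\top M\hs$. The Gaussian facts above give
\begin{equation}\label{opt}
(\hmu-\mu)^\top\hw=T^{-1}\tr\big(A(0)^\top M\{A(0)+\hz B(0)\}\big)+O_*(T^{-1/2}).
\end{equation}
By \eqref{forms} and \eqref{SM}, the fraction subtracted in $\widehat D_1$ equals
\[
T^{-1}\operatorname{Re}\tr\big(A(\omega_1)^*P_1\{A(\omega_1)+\hz B(\omega_1)\}\big)+O_*(T^{-1/2}).
\]
On $\cE$, the matrix $M-P_1$ has bounded norm and rank at most three. Moreover,
\[
\|\Gamma(\omega_1)-\Gamma(0)\|\le\sum_j\rho_j\min(2\pi|j|/T,2)\le2\pi\eps .
\]
As $N\le LT$, the two normalized traces differ by at most $C\eps$. Thus $\widehat D_1-D_1=O_*(\eps)$.
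\end{proof}

\subsection{Removing the circular approximation}

In general $\|Y^G-Y^\circ\|$ does not tend to zero. We show that this difference is nevertheless small on the vectors that enter the estimator. In this subsection, unmarked quantities are computed from $Y^G$, and those marked $\circ$ are computed from $Y^\circ$.

\begin{lemma}\label{couple}
Let $\mathcal B$ be the event that both $Y^G$ and $Y^\circ$ lie in $\cE$. For each $S\in\{D_1,D_2,\widehat D_1,\widehat D_2,\hmu^\top\hw\}$, we have $\E[|S-S^\circ|1_{\mathcal B}]\le C\eps$.
\end{lemma}

\begin{proof}
Let $J_j$ be the coordinate projection onto $\{1\le t\le T:t-j\notin[1,T]\}$. Its rank is $n_j=\min(|j|,T)$, and
\begin{equation}\label{diff}
Y^G-Y^\circ=T^{-1/2}\sum_j\Gamma_j(Z_j-Z_j^\circ)J_j .
\end{equation}
Each matrix $Z_jJ_j$ is independent of $Z$. Since $\|J_j\ff_k\|^2=n_j/T$, Minkowski's inequality gives
\begin{equation}\label{c0}
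\|(Y^G-Y^\circ)\ff_k\|_{L^2}\le C\eps\qquad(0\le k<T).
\end{equation}

\emph{Step 1: covariant vectors.} Call $v=v(Z)\in\mathbb C^p$ \emph{covariant} if $\|v\|\le C$ and a cyclic shift of the columns of $Z$ multiplies $v$ by a scalar of modulus one. Put $\Delta=X-X^\circ$. We claim that, for such $v$,
\begin{equation}\label{c1}
\|\Delta^\top v\|_{L^2}+\|\Delta X^{\circ\top}v\|_{L^2}\le C\eps .
\end{equation}

For $t\notin[1,T]$, independence gives $\E|z_t^\top A_j^\top v|^2\le C\rho_j^2$. For $t\in[1,T]$, this expectation does not depend on $t$, because the law of $Z$ is invariant under cyclic shifts. It therefore equals $T^{-1}\E\|Z^\top A_j^\top v\|^2\le C\rho_j^2$. So in \eqref{diff}, lag $j$ contributes at most $C\rho_j\sqrt{n_j/T}$ to $\|\Delta^\top v\|_{L^2}$.

Next put $u=X^{\circ\top}v$, so that $\|u\|\le C\|Z\|/\sqrt T$. A cyclic shift permutes the numbers $|u_t|$ cyclically and preserves $\|Z\|$. Hence
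\[
\E\|(Z_j-Z_j^\circ)J_ju\|^2\le2\E\big[(N+\|Z\|^2)\|J_ju\|^2\big]=\frac{2n_j}T\E\big[(N+\|Z\|^2)\|u\|^2\big]\le Cn_j .
\]
So lag $j$ contributes at most $C\rho_j\sqrt{n_j/T}$ to $\|\Delta u\|_{L^2}$. Summing over $j$ proves \eqref{c1}.

We have $\hS=XX^\top-(X\ff_0)(X\ff_0)^\top$ and $XX^\top-X^\circ X^{\circ\top}=X\Delta^\top+\Delta X^{\circ\top}$. So \eqref{c0} and \eqref{c1} give, for covariant $v$,
\begin{equation}\label{c2}
\|(\hS-\hS^\circ)v1_{\mathcal B}\|_{L^2}\le C\eps .
\end{equation}

\emph{Step 2: the statistics.} A cyclic shift preserves $\hmu^\circ$, $\hs^\circ$, $M^\circ$ and the event $\{Y^\circ\in\cE\}$. It multiplies $d_k^\circ$ and $e_k^\circ$ by a phase. Thus $M^\circ y^\circ1_{\{Y^\circ\in\cE\}}$ is covariant for each $y\in\{\hmu,\hs,d_k,e_1\}$. Use \eqref{c0}, \eqref{c2} and
\[
My-M^\circ y^\circ=M(y-y^\circ)+M(\hS^\circ-\hS)M^\circ y^\circ .
\]
They show that $y-y^\circ$ and $My-M^\circ y^\circ$, restricted to $\mathcal B$, have $L^2$ norm at most $C\eps$.

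Each of $\hw$, $h_k$, $D_1$, $D_2$, $\widehat D_1$ and $\hmu^\top\hw$ is a function of boundedly many of the vectors $y$ and $My$. These functions are Lipschitz on $\cE$, where the vectors are bounded and the denominators are at least $1/C$. So the same $L^2$ bound holds for the difference of each of them between the two models.

It remains to treat $\widehat D_2$. On $\mathcal B$, Bessel's inequality gives
\[
|\widehat D_2-\widehat D_2^\circ|\le C\|X^\top\hw-X^{\circ\top}\hw^\circ\|+C\sum_k|d_k^{\circ*}\hw^\circ|^2\,|h_k-h_k^\circ| .
\]
The first term is at most $C\|\hw-\hw^\circ\|+C\|\Delta^\top\hw^\circ\|$, and $\hw^\circ1_{\{Y^\circ\in\cE\}}$ is covariant. So its expectation on $\mathcal B$ is at most $C\eps$. By \eqref{forms} and \eqref{loo}, $|d_k^{\circ*}\hw^\circ|^2=O_*(1/T)$. The Cauchy--Schwarz inequality then bounds the expectation of each summand on $\mathcal B$ by $C\eps/T$.
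\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $f_\eta$ be the tame extension of $\widehat D_i-D_i$. If $\eps\le1/(24L)$, Lemmas~\ref{good}--\ref{couple} give $|\E f_\eta(Y^G)|\le C\eps$. Otherwise the same bound holds because $f_\eta$ is bounded. By Lemma~\ref{univ}, $|\E f_\eta(Y)|\le C\eps$.

For a fixed $\eta_0\in\cG$,
\begin{equation}\label{sob}
\sup_\cG|f_\eta-\E f_\eta|\le|f_{\eta_0}-\E f_{\eta_0}|+\int_\cG|\partial_\eta f_\eta-\E\partial_\eta f_\eta|\,d\eta .
\end{equation}
By Lemmas~\ref{ext} and~\ref{univ}, the right side has $L^q$ norm at most $CT^{-1/2}$. Markov's inequality and Lemma~\ref{good} prove \eqref{bound}.

Now suppose Assumption~\ref{A5} holds, and let $g_\eta$ be the tame extension of $D_2$. Then $\Prob(g_\eta\ge1/L)\ge1/4$, so concentration gives $\E g_\eta\ge1/(2L)$. Applying \eqref{sob} to $g_\eta$ shows that $\inf_\cG g_\eta\ge1/(4L)$, except with probability $CT^{-q/2}$. On $\cE$ we have $g_\eta=D_2$ and $|D_1|\le C$.

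The map $(u,v)\mapsto u/\sqrt v$ is Lipschitz on $\{|u|\le C,\ v\ge1/(8L)\}$. So the bound for $\widehat\theta-\theta$ follows from \eqref{bound} when $\eps$ and $x/\sqrt T$ are at most a small constant $c'$. For larger $x$, use the bound at $x=c'\sqrt T$, where the second term of \eqref{bound} absorbs the first.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor} and Remark~\ref{dataQ}]
The rates follow from Theorem~\ref{main} and the inequality $\sup_\cG\theta-\theta(\widehat\eta)\le2\sup_\cG|\widehat\theta-\theta|$. If $q>2$, take $x=\sqrt T/\log T$ and apply the Borel--Cantelli lemma.

For the remark, note that $\|\widehat Q-Q\|\le\delta$ and $\hS_{(k)}+\eta\widehat Q\succeq\frac12(\hS_{(k)}+\eta Q)$. On $\cE$, all denominators therefore stay above $1/C$, and $M$ changes by at most $C\delta$ in norm. Hence $\hw$, $P$, $\hz$ and each $h_k$ change by at most $C\delta$, and so do $D_i$ and $\widehat D_i$.
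\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
On $\cE$, the matrices $M-P$ and $M-P_k$ have bounded rank and norm. Therefore
\begin{equation}\label{avg}
\bar h=\frac1T\sum_kh_k+O(1/T),\qquad\kappa_k=\frac1T\tr(F_kM)+O(1/T).
\end{equation}

(i) Here $Y^G=Y^\circ$, $F_k=\Sigma$, $e_1=0$ and $\eps=T^{-1/2}$. In the Gaussian model, \eqref{loo} and \eqref{avg} give $h_k-\bar h=O_*(T^{-1/2})$. Also $\hw^\top\hS\hw=\sum_k|d_k^*\hw|^2$, and each term is $O_*(1/T)$. Hence $\widetilde D_i-\widehat D_i=O_*(T^{-1/2})$, so Lemma~\ref{circ} holds for $\widetilde D_i$. The proofs of Theorem~\ref{main} and Corollary~\ref{cor} now apply to $\widetilde D_i$.

(ii) Since $\mu=0$, we have $\theta=0$. In the original coordinates, put $m=\tr M/T$. Then $\bar h=1-m$ and $F_k=(1+\cos\omega_k)I$. Consider first the circular model. By \eqref{opt}, \eqref{loo}, \eqref{avg} and the concavity of $x/(1+x)$,
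\[
\hmu^\top\hw=2m+o_P(1),\qquad 1-m=\bar h\le\frac m{1+m}+o_P(1).
\]
The matrices $X$ and $X^\circ$ differ in one column, so $m-m^\circ=O(1/T)$. By this and Lemma~\ref{couple}, both relations hold for the actual data too. They imply $m\ge(\sqrt5-1)/2-o_P(1)$ and $\widetilde D_1\ge m-o_P(1)$.

Finally, $\hw^\top\hS\hw=\hmu^\top\hw-\|\hw\|^2\le\|\hmu\|^2/4$, and $\|\hmu\|^2\to2$ in probability. Therefore $\widetilde\theta\ge\sqrt2\,m^2-o_P(1)\ge0.54-o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Since $\min(|j|/T,1)^{1/2}\le(|j|/T)^\beta$, we have $\eps\le(1+L)T^{-\beta}$ on $\mathcal P_\alpha$. The upper bound follows from Theorem~\ref{main}.

For the lower bound we use the original coordinates, $N=p$, Gaussian innovations and a fixed constant score vector $s\ne\bar s\mathbf 1$.

\emph{Step 1: a mixture of independent models.} For $0<\delta\le1$, draw $\mu\sim\mathcal N(0,\delta I/T)$ and let $r_t=\mu+z_t$. The posterior of $\mu$ is Gaussian. Given the data, $\theta=\mu^\top\hw/\|\hw\|$ therefore has law
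\begin{equation}\label{post}
\mathcal N\Big(\frac\delta{1+\delta}\,\frac{\hmu^\top\hw}{\|\hw\|},\ \frac\delta{(1+\delta)T}\Big).
\end{equation}
Marginally, the samples of the $p$ assets are independent, each with law $\mathcal N(0,I_T+\delta\mathbf1\mathbf1^\top/T)$.

\emph{Step 2: a dependent model with the same data law.} Take $\delta=T^{-\alpha}/4$ and $g(\omega)=(\delta/T)\sum_{|j|<T}e^{\mathrm ij\omega}$. The norm $\|\sum_jb_je^{\mathrm ij\omega}\|_\alpha=\sum_j(1+|j|)^\alpha|b_j|$ is submultiplicative, and $\|g\|_\alpha\le1/2$. The binomial series gives $\sqrt{1+g}=\sum_jb_je^{\mathrm ij\omega}$, with real symmetric $b_j$ and $\|\sqrt{1+g}\|_\alpha\le2$.

Let $\mu=0$ and $A_j=b_jI$. Each asset then has autocovariance $1_{\{j=0\}}+\delta/T$ at lags $|j|<T$. So the data have exactly the marginal law found in Step~1, but now $\theta=0$.

\emph{Step 3: membership in $\mathcal P_\alpha$.} Let $\Pi$ be the orthogonal projection onto $\tilde s^\perp$. In each model above, with $\mu$ fixed, $\hmu$ is Gaussian with a scalar covariance matrix that is at least $I/T$. With probability tending to one, uniformly in $\mu$, we thus have $\|\Pi\hmu\|^2\ge c/2$, and $\|\hS\|$ is bounded by a constant depending only on $c$. On this event, for all $\eta\in\cG$,
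\[
\sqrt{D_2}\ge\|\hw\|\ge\frac{\|\Pi\hmu\|}{\|\hS\|+\eta}\ge c_1,\qquad \frac{\hmu^\top\hw}{\|\hw\|}\ge\eta\|\hw\|\ge c_2,
\]
where $c_1,c_2>0$ depend only on $(c,\cG)$. So Assumption~\ref{A5} holds for large $L$. Under the prior, $\|\mu\|^2\le2c$ with probability tending to one. The remaining conditions hold by construction. Thus the model of Step~2 lies in $\mathcal P_\alpha$, and the prior of Step~1 gives $\mathcal P_\alpha$ mass $1-o(1)$.

\emph{Step 4: the two regimes.} If $\alpha\ge1/2$, take $\delta=1$ in Step~1. By \eqref{post}, any estimator misses $\theta$ by at least $\frac12(2T)^{-1/2}$ with conditional probability greater than $1/2$. Averaging over the prior proves the claim.

If $\alpha<1/2$, take $\delta=T^{-\alpha}/4$. Let $\pi$ be the probability that $\check\theta\ge c_2\delta/4$ under the common law of the data. In the model of Step~2, the error is at least $c_2\delta/4$ with probability at least $\pi$. In the mixture, on the event of Step~3, \eqref{post} gives $\theta\ge c_2\delta/2$ with conditional probability at least $1/2$. So there the error is at least $c_2\delta/4$ with probability at least $(1-\pi)/2-o(1)$. Since $\max\{\pi,(1-\pi)/2\}\ge1/3$, the proof is complete.
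\end{proof}

\end{document}
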